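# Prescribed versus History-Gradient Batch Sizes: A Sharp Adaptivity Gap for Variance Reduced Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD, SVRG and SPIDER can take their batch sizes from a prescribed schedule or from the gradients observed so far. We determine how much the second option is worth in smooth nonconvex optimization with light-tailed noise. Let $M$ be the ratio between the largest and the smallest useful batch size, and let $\Lambda=\exp\sqrt{\ln M\ln\ln M}$. Every objective has a cost, given by an integral over its level sets, that a history-gradient rule attains up to a logarithm. We construct one prescribed schedule that attains this cost up to a factor $\Lambda^{1+o(1)}$, simultaneously for all objectives of polynomial cost. We then prove that every prescribed schedule loses a factor $\Lambda^{1-o(1)}$ on some such objective, even with varying stepsizes, randomization and repeated runs. The value of feedback is therefore smaller than every power of $M$ and larger than every power of $\ln M$. Both bounds come from a connection between batch-size schedules and the universal trees used to solve parity games.

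## 1 Introduction

Variance reduced methods such as SVRG (Johnson & Zhang, 2013) and SARAH/SPIDER (Nguyen et al., 2017; Fang et al., 2018) start each epoch with an expensive gradient estimate. High accuracy is needed only where the gradient is small, so it is natural to vary the batch size during a run. One can fix the sequence of batch sizes in advance, or let it react to the run.

Ji et al. (2020) proposed a simple reactive scheme, in which the batch size is inversely proportional to the mean squared stochastic gradient of the preceding epoch. In their experiments, the best prescribed growth rule changed with the dataset, while their scheme performed well on each. Their theorems compare the scheme with a constant batch size. This leaves open the question behind the comparison:

*Is feedback from history gradients necessary, or can a well-designed prescribed schedule do as well on every objective?*

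One might try to match feedback by dividing the budget among all dyadic batch sizes, at a logarithmic loss. The obstacle is that small batches can undo the work of large ones. In a flat region, their noise can push the iterate uphill until it meets a steeper region. Flat regions can contain flatter ones, at unknown positions and of unknown widths. A prescribed schedule must cope with all such nestings at once. We compute the cost of doing so.

### 1.1 Our Contributions

Let $m$ be the epoch length, $B$ the inner mini-batch size, $\sigma^2$ the noise level, and $\epsilon$ the target for the squared gradient norm. Put
$$M=\frac{\sigma^2}{mB\epsilon},\qquad \Lambda=\exp\sqrt{\ln M\,\ln\ln M}.$$
Thus $M$ is the ratio of the vanilla outer batch size to the cost of an inner loop. For SGD, $M=\sigma^2/\epsilon$.

**A universal prescribed schedule.** We give an explicit, self-similar sequence of batch sizes that comes within $\Lambda^{1+o(1)}$ of the instance-dependent guarantee of history-gradient adaptation. It uses a constant stepsize and needs no convexity or gradient dominance.

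**A matching lower bound.** No prescribed choice of batch sizes and stepsizes in $(0,1/L]$ avoids a loss of $\Lambda^{1-o(1)}$. The bound also covers a grid search over prescribed schedules, charged for its total cost. The hard objectives have additive Gaussian noise and dimension $O(\sqrt{\ln M})$.

The table gives worst-case costs over the objectives of cost at most $T=mB\,M^c$, for any fixed $c\ge2$. It applies to SGD, SVRG and SPIDER.

| Batch-size rule | Worst-case cost |
|---|---|
| Best feedback rule | between $\Omega(T)$ and $O(T\ln M)$ |
| Best prescribed schedule | $T\exp\big((1+o(1))\sqrt{\ln M\ln\ln M}\big)$ |
| Any increasing schedule with constant stepsize | at least $TM^{1-o(1)}$ |

### 1.2 Related Work

**Batch sizes chosen by feedback.** Byrd et al. (2012) and De et al. (2017) test the current gradient against its variance. Ji et al. (2020) replace this test by a history statistic. Our Theorem 1 refines their telescoping argument and supplies the benchmark. The closest comparison of feedback with prescribed plans that we know is by Shen & Li (2026). For convex quadratics with additive noise, they prove that history-dependent batching and randomized prescribed plans have the same minimax risk.

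**Prescribed schedules.** Horváth et al. (2020) obtain adaptivity to an unknown Polyak–Łojasiewicz constant from growing batches. Fatkhullin et al. (2022) and Elhishi et al. (2026) study restart schedules under Kurdyka–Łojasiewicz inequalities. In these settings the lower bound on the gradient is monotone in the function value, so the nesting described above does not occur. Cyclical schedules (Loshchilov & Hutter, 2017) have worst-case guarantees due to Wang & Johansson (2021). The fractal stepsizes of Agarwal et al. (2021) serve a different purpose, namely stable Chebyshev acceleration.

**Sources of the techniques.** Describing a function by its smallest gradient on each level set goes back to Kurdyka (1998); see also Bolte et al. (2010). Our schedule is a weighted form of the universal trees of Jurdziński & Lazić (2017), and with two batch sizes it resembles the restart sequence of Luby et al. (1993). Our counting argument is an averaged, weighted relative of the lower bound for universal trees by Czerwiński et al. (2019). Drori & Shamir (2020) used noise that raises the objective to prove lower bounds for SGD. Our mechanism for doing so borrows the idea of a Brownian ratchet (Reimann, 2002).

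**Notations.** We write $\nabla f_{\mathcal S}$ for the mean sample gradient over a batch $\mathcal S$, and $\vee,\wedge$ for maximum and minimum. The symbols $\tilde O$ and $\tilde\Omega$ hide fixed powers of $\ln M$.

## 2 Batch Size Schedules for Nonconvex Optimization

We consider
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E f_\xi(x),\tag{P}$$
which includes finite sums sampled with replacement. An *instance* consists of the sample functions, their distribution and an initial point $\tilde x^0$.

### 2.1 Proposed Algorithms

Epoch $s$ starts from $x_0=\tilde x^{s-1}$ and computes $v_0=\nabla f_{\mathcal N_s}(x_0)$ from $N_s$ fresh samples. It takes the steps $x_{t+1}=x_t-\eta_tv_t$ for $0\le t<m$, where for $t\ge1$
$$v_t=\nabla f_{\mathcal B}(x_t)-\nabla f_{\mathcal B}(x_r)+v_r,\qquad r=\begin{cases}0&\text{(SVRG)},\\ t-1&\text{(SPIDER)}.\end{cases}$$
Here $\mathcal B$ is a fresh batch of size $B$. The next snapshot is $\tilde x^s=x_m$. Following Ji et al. (2020), we charge $N_s+mB$ for the epoch. The case $m=B=1$ is mini-batch SGD. Both algorithms below use $\eta_t=1/(2L)$ and a confidence parameter $\lambda$.

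**Algorithm 1 (history-gradient rule).** Set $\bar\beta_1=\epsilon$. In epoch $s$, use
$$N_s=\Big\lceil\frac{64\lambda\sigma^2}{\bar\beta_s}\Big\rceil,\qquad \beta_s=\frac1m\sum_{t<m}\|v_t\|^2,\qquad \bar\beta_{s+1}=\frac{\bar\beta_s+\beta_s}2.$$
This is the rule of AbaSVRG and AbaSPIDER, with a discounted history in place of the last epoch alone.

**Algorithm 2 (universal prescribed schedule of depth $h$).**

1. Let $q=\lceil\sqrt{\ln M}\rceil$, and let $K$ be the least positive integer with $q^{K(K+1)/2}\ge M+1$.
2. Set $b_0=1$ and $b_j=q^{K-j+1}b_{j-1}$ for $1\le j\le K$.
3. Define words in the letters $b_1,\dots,b_K$ as follows. The word $U_j(r)$ is empty if $j=K+1$ or $2^r\le b_{j-1}$. Otherwise,
$$U_j(r)=U_j(r-1)\;\;b_j\;\;U_{j+1}(r)\;\;b_j\;\;U_j(r-1).\tag{1}$$
4. Read the word $U=b_KU_K(h)\;b_{K-1}U_{K-1}(h)\cdots b_1U_1(h)$. For each letter $b$, run one epoch with $N_s=148\lambda\,mB\,b$.

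### 2.2 Assumptions and Definitions

**Assumption 1.**

1. Every $\nabla f_\xi$ is $L$-Lipschitz, and $\mathbb E\nabla f_\xi=\nabla f$.
2. $f^*=\inf f>-\infty$.
3. For every $x$, every $r>0$ and every batch $\mathcal N$ of $N$ independent samples,
$$\Pr\big(\|\nabla f_{\mathcal N}(x)-\nabla f(x)\|\ge r\big)\le2e^{-Nr^2/(2\sigma^2)}.$$

Item 3 is stronger than bounded variance. It holds when the gradient noise has norm at most $\sigma$ (Pinelis, 1994, Theorem 3.5).

**Definition 1.** A run *succeeds* if some iterate satisfies $\|\nabla f(x)\|^2\le\epsilon$. A *feedback rule* chooses the outer batch sizes and the stepsizes $\eta_t\in(0,1/L]$ from past observations. A *prescribed schedule* chooses them in advance, possibly at random, independently of the instance and the samples. Both may restart from $\tilde x^0$, and both know the parameters of the problem class.

**Definition 2.** The *profile* and the *cost* of an instance are
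$$\psi(u)=\epsilon\vee\inf_x\Big\{\|\nabla f(x)\|^2+\frac Lm|f(x)-u|\Big\},\qquad
\mathcal C=\int_{f^*}^{f(\tilde x^0)}\frac{L}{m\psi(u)}\Big(mB+\frac{\sigma^2}{\psi(u)}\Big)du.$$
The class $\mathcal F(T)$ consists of the instances that satisfy Assumption 1 and have $\mathcal C\le T$.

The profile is the smallest squared gradient at height about $u$, truncated at $\epsilon$. In the integrand, the first factor counts epochs per unit of descent, and the second is the cost of an epoch. Replacing $\psi$ by $\epsilon$ gives the usual bound for a constant batch size.

**Assumption 2.** We fix $c>1$ and let $M\to\infty$, with
$$T=mB\,M^c,\qquad mB\le M^{O(1)},\qquad \lambda=\lceil3\ln T\rceil.$$
If $m\ge2$, then $B\ge35\lambda m$ for SPIDER and $B\ge35\lambda m^2$ for SVRG.

Up to the logarithm, these are the standard conditions on $B$. Both assumptions hold throughout, and all statements concern sufficiently large $M$. For SGD, the class with $c=2$ already contains every instance with $L(f(\tilde x^0)-f^*)\le\sigma^2/2$.

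### 2.3 Convergence Analysis for the History-Gradient Rule

**Theorem 1.** *On every instance in $\mathcal F(T)$, with probability at least $1-1/T$, Algorithm 1 succeeds at cost $O\big((\mathcal C+\sigma^2/\epsilon)\ln M\big)$. Conversely, $\mathcal F(T)$ contains an instance on which every feedback rule needs cost $\Omega(T)$.*

Thus $T$ is the complexity of $\mathcal F(T)$ when feedback is allowed, up to a logarithm.

### 2.4 Convergence Analysis for the Universal Schedule

**Theorem 2.** *Algorithm 2 with $h=\lceil\log_2(134T/(mB))\rceil$ has total cost at most $T\Lambda^{1+o(1)}$. On every instance in $\mathcal F(T)$, it succeeds with probability at least $1-1/T$.*

Restarting with increasing depth makes the guarantee instance-dependent.

**Corollary 1.** *Run Algorithm 2 from $\tilde x^0$ with depths $h_0,h_0+1,\dots$, where $h_0=\lceil\log_2(134M)\rceil$. On every instance in $\mathcal F(T)$, with probability at least $1-1/T$, this schedule succeeds at cost at most*
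$$\underbrace{(\mathcal C+\sigma^2/\epsilon)}_{\text{guarantee with feedback}}\cdot\ \Lambda^{1+o(1)}.$$

Two remarks explain the design.

First, a steep level acts as a checkpoint. Once the iterate has passed it, no batch large enough for that level can push the iterate back. Recursion (1) performs divide and conquer between checkpoints without knowing where they are.

Second, two losses compete. Each additional batch size multiplies the overhead of the recursion by about $q$. Using few batch sizes forces coarse rounding of the batch size that is actually needed. The ratios $b_j/b_{j-1}=q^{K-j+1}$ balance these losses at $q^K=\Lambda^{1+o(1)}$.

## 3 Lower Bounds for Prescribed Schedules

### 3.1 Arbitrary Schedules

**Theorem 3.** *Let $\alpha^*=1\wedge(c-1)$. There is a distribution on $\mathcal F(T)$ under which every prescribed schedule of expected total cost $T'$ succeeds with probability at most*
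$$\frac{T'}{T\,\Lambda^{\sqrt{\alpha^*}-o(1)}}.$$
*Its instances have additive Gaussian noise and dimension $O(\sqrt{\ln M})$.*

Theorems 1–3 together give the main result.

**Corollary 2.** *Let $T_{\rm fb}$ and $T_{\rm pre}$ be the smallest budgets with which a feedback rule and a prescribed schedule, respectively, succeed with probability at least $1/2$ on every instance in $\mathcal F(T)$. For every fixed $c\ge2$,*
$$\frac{T_{\rm pre}}{T_{\rm fb}}=\exp\Big((1+o(1))\sqrt{\ln M\,\ln\ln M}\Big).$$

The hard objective is a long valley whose slope takes many values in a nested pattern with random widths. Each slope has its own ratchet, which converts excess noise into backward motion along the valley. A flat stretch can then be crossed only during a period of mostly large batches. These periods form a tree determined by the schedule. We show that the tree must be large if it is to accommodate the random pattern.

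### 3.2 Increasing Schedules

The same construction applies to the growth rules used in practice. Let $\tau_s$ be the sum of the stepsizes in epoch $s$.

**Proposition 1.** *There is an instance in $\mathcal F(T)$ on which every deterministic schedule without restarts and with $N_s/\tau_s$ nondecreasing needs cost $TM^{\alpha^*-o(1)}$ to succeed with probability $1/2$.*

This covers linear, polynomial and exponential batch growth and decaying stepsizes, even when they are tuned for that instance.

## 4 Conclusion

The advantage of history gradients over the best prescribed schedule is $\exp((1+o(1))\sqrt{\ln M\ln\ln M})$, and a schedule built from universal trees attains it. The result is asymptotic, and we have not optimized its constants. For $1<c<2$, we determine the order of the exponent but only place its leading constant between $\sqrt{c-1}$ and $1$. We have not treated momentum, stepsizes above $1/L$, or upper bounds under bounded variance alone.

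# Technical Proofs

Rescaling the variable and the function values changes neither $M$ nor $\mathcal C$, and the algorithms are equivariant under it. We therefore assume
$$L=m,\qquad \sigma^2=mB,\qquad \epsilon=1/M.$$
Then $\psi$ is $1$-Lipschitz, every epoch has $\tau_s\le1$, and
$$\mathcal C=mB\int_{f^*}^{f(\tilde x^0)}\mu(u)\,du,\qquad \mu:=\frac1\psi\Big(1+\frac1\psi\Big)\le2M^2.$$

## A Proofs for Results in Section 2

### A.1 Analysis of One Epoch

We use the Bernstein form of Theorem 3.4 of Pinelis (1994). If martingale differences $\Delta_i$ in a Hilbert space satisfy $\|\Delta_i\|\le a$ and $\sum_i\mathbb E_{i-1}\|\Delta_i\|^2\le b^2$ almost surely, then
$$\Pr\Big(\max_k\Big\|\sum_{i\le k}\Delta_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2b^2+2ar/3}\Big).\tag{2}$$
Write $F_s=f(\tilde x^s)$ and $\theta_s=2\lambda\sigma^2/N_s$.

**Lemma 1.** *Let the stepsize be $\eta=1/(2L)$. Conditionally on the past, with probability at least $1-6me^{-\lambda}$, either epoch $s$ succeeds or*
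$$F_s\le F_{s-1}-\frac{\beta_s}{16}+\frac{\theta_s}2,\qquad \psi(F_{s-1})\le4\beta_s+5\theta_s.\tag{3}$$

*Proof.* Put $e_t=v_t-\nabla f(x_t)$ and $Q_t=\sum_{i<t}\|v_i\|^2$. By Assumption 1, $\|e_0\|^2\le\theta_s$ except with probability $2e^{-\lambda}$. We claim that, except with probability $4me^{-\lambda}$,
$$\|e_t-e_0\|^2\le Q_t/(8m)\quad\text{for all }t<m.\tag{4}$$
This is trivial if $m=1$ or $v_0=0$.

For SVRG, $e_t-e_0$ is a conditional average of $B$ independent centered vectors, each of norm at most $2L\|x_t-x_0\|\le\sqrt{mQ_t}$. By (2), inequality (4) fails for a given $t$ with probability at most $2e^{-B/(18m^2)}$.

For SPIDER, $e_t-e_0$ is a martingale. Step $i$ contributes $B$ differences, each of norm at most $\|v_{i-1}\|/B$. Condition on $v_0$, fix $\bar Q$, and keep only the steps with $Q_i\le\bar Q$. Apply (2) with
$$a=\sqrt{\bar Q}/B,\qquad b^2=\bar Q/B,\qquad r^2=\bar Q/(16m).$$
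The failure probability is at most $2e^{-B/(35m)}$. Since $\|v_i\|\le\frac32\|v_{i-1}\|$, for each $t\ge1$ one of the values $\bar Q=2^k\|v_0\|^2$, $1\le k\le2m$, lies in $[Q_t,2Q_t]$. A union bound proves (4).

On these events, $\|e_t\|^2\le2\theta_s+\beta_s/4$. Smoothness and Young's inequality give
$$f(x_{t+1})-f(x_t)\le-\tfrac\eta4\|v_t\|^2+\tfrac\eta2\|e_t\|^2,\qquad
|f(x_{t+1})-f(x_t)|\le\tfrac{7\eta}4\|v_t\|^2+\tfrac\eta2\|e_t\|^2.$$
We sum these using $\eta m=1/2$. The first gives the first part of (3). The second gives $|f(x_t)-F_{s-1}|\le\beta_s+\theta_s/2$ for all $t$.

Choose $t<m$ with $\|v_t\|^2\le\beta_s$. Then $\|\nabla f(x_t)\|^2\le\frac52\beta_s+4\theta_s$. If the epoch does not succeed, this squared norm exceeds $\epsilon$. Inserting $x_t$ in Definition 2 gives the second part of (3). ∎

### A.2 Proof of Theorem 1

Algorithm 1 has $\theta_s\le\bar\beta_s/32$. Set $\Phi_s=F_{s-1}+\bar\beta_s/16$. Whenever (3) holds,
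$$\Phi_{s+1}\le\Phi_s-\frac{\beta_s}{32}-\frac{\bar\beta_s}{64}\le\Phi_s-\frac{\bar\beta_{s+1}}{32},\qquad
\psi(\Phi_s)\le4\beta_s+\frac{7\bar\beta_s}{32}\le8\bar\beta_{s+1}.$$
As long as (3) keeps holding, the intervals $I_s=[\Phi_s-\bar\beta_{s+1}/32,\Phi_s]$ have disjoint interiors and lie in $[f^*,f(\tilde x^0)+\epsilon/16]$. On $I_s$ we have $\psi\le9\bar\beta_{s+1}$. Therefore
$$\sum_s\frac1{288}\Big(1+\frac1{9\bar\beta_{s+1}}\Big)\le\sum_s\int_{I_s}\mu\le\frac{\mathcal C}{mB}+M.$$
Epoch $s+1$ costs $O(\lambda mB)$ times the $s$-th term on the left, and epoch 1 costs $O(\lambda mBM)$. This gives the cost bound. It also shows that (3) can hold for only the first $O(T/(mB))$ epochs. A union bound in Lemma 1 gives failure probability $O(Te^{-\lambda})\le1/T$.

For the converse, take the noiseless function on $\mathbb R$ equal to $x^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise, with $\tilde x^0=M^c/4$. Here $\psi(u)\ge\epsilon\vee(u\wedge1)$, so $\mathcal C\le mB(4M+M^c/2)\le T$. An epoch moves the iterate by at most $1$. Success therefore takes at least $M^c/4-1$ epochs, each of cost at least $mB$. ∎

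### A.3 Proof of Theorem 2 and Corollary 1

**Cost of the schedule.** Let $|W|$ be the sum of the letters of a word $W$, and put $\omega_j(r)=2^{-r}|U_j(r)|$. When $2^r>b_{j-1}$, recursion (1) gives
$$\omega_j(r)=\omega_j(r-1)+\omega_{j+1}(r)+2^{1-r}b_j.$$
Hence $\omega_j(r)\le4q^{K-j+1}+\sum_{i=1}^r\omega_{j+1}(i)$.

Let $\rho=q/(q-1)$, so that $\sum_{i=1}^r\rho^i=q(\rho^r-1)$. Downward induction on $j$ yields $\omega_j(r)\le4q^{K-j+1}\rho^r$. Minimality of $K$ gives $b_K\le q^K(M+1)\le q^K2^h$. Thus $|U|\le10\cdot2^hq^K\rho^h$, and the cost is
$$O\big(\lambda\,mB\,2^h\,q^K e^{2h/q}\big).\tag{5}$$
Here $h/q=O(\sqrt{\ln M})$ and
$$K\ln q\le\sqrt{2\ln(M+1)\ln q}+\ln q=(1+o(1))\ln\Lambda.$$
So (5) is at most $T\Lambda^{1+o(1)}$.

**Reduction to checkpoints.** By (5) and a union bound, the conclusion of Lemma 1 holds in every epoch with probability at least $1-1/T$. Suppose that it does, and suppose for contradiction that the run does not succeed. An epoch with letter $b$ has $\theta_s=1/(74b)$. Eliminating $\beta_s$ from (3) gives
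$$F_s\le F_{s-1}-\frac1{64}\Big(\psi(F_{s-1})-\frac1{2b}\Big).\tag{6}$$

Define heights $u_0=f(\tilde x^0)$ and $u_{i+1}=u_i-\psi(u_i)/128$. Let $n$ be the first index with $u_n<f^*$. The *demand* of index $i$ is $d_i=1+1/\psi(u_i)\in(1,b_K]$. Since $\psi\le\frac{129}{128}\psi(u_i)$ on $[u_{i+1},u_i]$, the integral of $\mu$ over this interval is at least $d_i/131$. Consequently,
$$\sum_{i<n}d_i\le\frac{131\,\mathcal C}{mB}+M+1<2^h.\tag{7}$$

We say that the run is *below $i$* if the current snapshot has value at most $u_i$. An index $i<n$ is *$j$-safe* if $d_i\le b_j$, and we declare $n$ to be $j$-safe for every $j$. The map $u\mapsto u-\psi(u)/64$ is increasing, so (6) implies:

$(*)$ If the run is below a $j$-safe index $i$, then after any nonempty word with letters at least $b_j$ it is below $i+1$.

For $i=n$ this is vacuous, because the run is never below $n$.

**Lemma 2.** *Let $1\le j\le K$, and let $i<i'$ be $j$-safe. Suppose that the demands strictly between $i$ and $i'$ all exceed $b_{j-1}$ and have sum less than $2^r$. If the run is below $i+1$ before $U_j(r)$, it is below $i'$ afterwards.*

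*Proof.* We use induction on $K-j+r$. All letters of $U_j(r)$ are at least $b_j$, so the case $i'=i+1$ follows from $(*)$.

Otherwise $2^r>b_{j-1}$ and (1) applies. Choose a weighted median $k\in(i,i')$, so that the demands in each of $(i,k)$ and $(k,i')$ sum to less than $2^{r-1}$. Let $k_-$ be the last $j$-safe index before $k$, and let $k_+$ be the first one at or after $k$. The five parts of (1) act as follows.

1. After $U_j(r-1)$, the run is below $k_-$. This follows by induction, or from $(*)$ if $k_-=i$.
2. After $b_j$, it is below $k_-+1$.
3. After $U_{j+1}(r)$, it is below $k_+$. Indeed, the demands strictly between $k_-$ and $k_+$ exceed $b_j$, so induction applies when $j<K$. When $j=K$, there are no such indices.
4. After $b_j$, it is below $k_++1$.
5. After $U_j(r-1)$, it is below $i'$. This follows by induction, or from $(*)$ if $k_+=i'$. ∎

Let $i_j$ be the first $j$-safe index, so that $0=i_K\le\dots\le i_0=n$. By $(*)$, (7) and Lemma 2, the word $b_jU_j(h)$ takes a run below $i_j$ to a run below $i_{j-1}$. The whole word $U$ therefore ends below $n$, which is impossible. This proves Theorem 2.

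For Corollary 1, inequality (7) already holds for $h=\lceil\log_2(134(M\vee\mathcal C/(mB)))\rceil$. The bounds (5) for the depths up to this one form a geometric series. ∎

## B Proofs for Results in Section 3

Fix $\alpha\in(0,1]$ with $\alpha<c-1$. We prove both results with $\alpha$ in place of $\alpha^*$. Letting $\alpha$ tend to $\alpha^*$ sufficiently slowly then gives the stated bounds.

### B.1 The Hard Instances

**Slopes.** Let $q=\lceil\sqrt{\ln M}\rceil$ and $\Gamma=\ln^4M$. In this appendix, $K$ is the largest integer with $4\Gamma^{2K}q^{K(K-1)/2}\le M^\alpha$. Then
$$K=(1+o(1))\sqrt{2\alpha\ln M/\ln q},\qquad q^K=\Lambda^{\sqrt\alpha+o(1)},\qquad 2^{2qK}=M^{o(1)}.\tag{8}$$
Define
$$g_K=2/\sqrt M,\qquad g_j=\Gamma q^{(K-j)/2}g_{j+1}\ \ (j<K),\qquad a_j=\Gamma g_j.$$
The choice of $K$ gives $M^{\alpha-1-o(1)}\le a_1^2\le M^{\alpha-1}$.

**The valley.** A *$j$-segment of weight $w$* is an interval of length $wg_j^3$. We only use weights $w\ge M^{1+\alpha}$. These satisfy $w\ge a_1^2M^2$, so every segment has length at least $4a_1$. A *layout* is a partition of an interval $[0,P]$ into segments.

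Given a layout, set $\bar G=g_j$ on its $j$-segments. Set $\bar G=g_1$ on $(-\infty,0)\cup(P,P+a_1]$, and $\bar G=0$ on $(P+a_1,\infty)$. Define
$$G(p)=\inf_{p'}\Big\{\bar G(p')+\frac{|p-p'|}{2K+2}\Big\},\qquad H(p)=\int_p^\infty G.$$
The function $G$ is $1/(2K+2)$-Lipschitz and satisfies $0\le G\le\bar G$. Since $(2K+2)g_1\le a_1$, it equals $\bar G$ at distance more than $a_1$ from the jumps of $\bar G$. For the same reason, $G\ge g_K$ on $(-\infty,P]$.

**The ratchet.** Fix a smooth $1$-periodic function $A\ge0$, supported in $[\frac18,\frac38]+\mathbb Z$, with $\int_0^1A=1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put
$$V(y,z)=\kappa\int_0^y\Big[1-\chi(z)A(r)-(1-\chi(z))A(r+\tfrac12)\Big]dr.$$
This function is periodic in $y$. Choose the absolute constant $\kappa\in(0,1/16]$ so that $|V|$, $\|\nabla V\|$ and $\|\nabla^2V\|$ are at most $1/16$. For every integer $k$,
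$$\partial_yV(y,z)=\kappa\quad\text{if }y\in[\tfrac k2-\tfrac18,\tfrac k2],\quad\text{or if }y\in[\tfrac{k-1}2,\tfrac k2]\text{ and }(-1)^kz\ge1.\tag{9}$$

**The objective.** The variables are $y_0,\dots,y_K,z_1,\dots,z_K$, all initially zero. Write $p=y_0+\dots+y_K$. With $\xi\sim N(0,1)$, set
$$f=H(p)+\sum_{j=1}^K\Big[\frac{z_j^2}8+a_j^2V\Big(\frac{y_j}{a_j},\frac{z_j}{a_j}\Big)\Big],\qquad f_\xi=f+\frac{\sigma\xi}{\sqrt K}\sum_{j=1}^Kz_j.$$
Each $f_\xi$ is smooth with constant at most $\frac12+\frac14+\frac1{16}<L$, and Assumption 1 holds. Also $\|\nabla f\|\ge|\partial_{y_0}f|=G(p)$ and $g_K^2=4\epsilon$. Hence a successful run must reach $p>P$.

**Lemma 3.** *If the layout has total weight $W$, then $\mathcal C\le18\,mB\,W$.*

*Proof.* From $|z_j|\le4|\partial_{z_j}f|+a_j/4$ we obtain $|f-H(p)|\le4\|\nabla f\|^2+a_1^2/2$. Thus every point with $\|\nabla f\|^2+|f-u|\le g_1^2$ satisfies $|H(p)-u|\le a_1^2$.

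Call $u$ *exceptional* if it is within $2a_1^2$ of the value of $H$ at an endpoint of a segment. We have $f(\tilde x^0)=H(0)$, $f^*\ge-a_1^2/2$ and $H(P)\le a_1^2$. So every nonexceptional $u\in[f^*,f(\tilde x^0)]$ lies in the image under $H$ of some segment, say a $j$-segment of weight $w$.

Since $H$ is monotone and $g_1$-Lipschitz, every $p$ with $|H(p)-u|\le a_1^2$ lies in that segment, more than $a_1$ from its ends. There $G(p)=g_j$, and hence $\psi(u)\ge g_j^2$. The image of the segment has length at most $wg_j^4$, so its nonexceptional part contributes at most $2w$ to $\int\mu$.

The exceptional values contribute at most $8a_1^2M^2$ per endpoint, and therefore at most $16w$ per segment. ∎

### B.2 Useful Lemmas

Fix a deterministic schedule without restarts, and put $n_s=N_s/(mB)$. The noise is additive. So for both SVRG and SPIDER, the estimator throughout epoch $s$ is the exact gradient plus one number $\gamma_s$ in every $z$-coordinate. The $\gamma_s$ are independent centered Gaussians of variance $1/(Kn_s)$.

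Define $\hat z_0=0$ and $\hat z_{t+1}=(1-\eta_t/4)\hat z_t-\eta_t\gamma_{s(t)}$, where $t$ now counts all steps and $s(t)$ is the epoch of step $t$. Since $|\partial_zV|\le1/16$, induction on $t$ gives
$$|z_j-\hat z|\le a_j/4\quad\text{at all times}.\tag{10}$$

Let $D=1/\kappa$. Group consecutive epochs greedily into *blocks* with total stepsize in $[D,D+1]$. Group the blocks into *windows* of $J$ blocks, where $J=O(\ln^2M)$ is fixed in Lemma 4. Complete the last window by appending $O(J)$ epochs with $N_s=1$ and $\tau_s=1$. This multiplies the cost by $\tilde O(1)$ and cannot reduce the success probability.

Let $mB\,S$ be the resulting cost. There are at most $S$ windows, and $\sum_sn_s\le S$. A window is *$j$-cheap* if the sum of its $n_s$ is at most $1/(Ka_j^2)$. Otherwise it is *$j$-expensive*.

**Lemma 4.** *One can choose $J=O(\ln^2M)$, independently of the schedule, so that each $j$-cheap window has the following property with probability at least $1-M^{-c-2}$. It contains a block throughout which $\hat z\ge2a_j$, and a block throughout which $\hat z\le-2a_j$.*

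*Proof.* For block $k$, let $\nu_k=\sum_s\tau_s^2/(Kn_s)$, summed over its epochs. Every block has $\nu_k\le(D+1)mB\le M^{O(1)}$. In a $j$-cheap window, Cauchy–Schwarz gives $\nu_k\ge D^2a_j^2\ge1/M$.

The product of the factors $1-\eta_t/4$ over a block lies between $\varrho:=e^{-(D+1)/2}$ and $e^{-D/4}$. Hence the variance of $\hat z$ at block boundaries is at most $M^{O(1)}$.

Divide the window into $O(\ln M)$ groups of $2J_0$ blocks, where $J_0$ is a sufficiently large multiple of $\ln M$. Within a group, write $\hat z$ as its decayed initial value plus a process $z'$ that starts at zero and uses only the noise of that group. By Chebyshev's inequality, the decayed initial value is at most $a_j$ in absolute value throughout the second half of every group, except with probability $M^{-c-2}/2$.

By the two bounds on $\nu_k$, the second half of each group contains consecutive blocks $k,k+1$ with $\nu_{k+1}\le2\nu_k$. The value $Z$ of $z'$ at the end of block $k$ is a centered Gaussian of variance at least $\varrho^2\nu_k$. In block $k+1$,
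$$z'_t=\Pi_t\Big(Z-\sum_{r<t}\frac{\eta_r\gamma_{s(r)}}{\Pi_{r+1}}\Big),\qquad \Pi_t=\prod_{r<t}\Big(1-\frac{\eta_r}4\Big)\in[\varrho,1],$$
where $r$ ranges over that block.

The sum is monotone within each epoch, so its largest modulus occurs at the end of an epoch. By Kolmogorov's inequality, this modulus is at most $2\sqrt{\nu_k}/\varrho$ with probability at least $1/2$. Independently, $Z\ge5\sqrt{\nu_k}/\varrho$ with probability at least a positive absolute constant. When both events occur, $z'\ge3\sqrt{\nu_k}\ge3a_j$ throughout block $k+1$.

The same argument applies to the negative sign. The processes $z'$ in different groups are independent. So $O(\ln M)$ groups produce both signs except with probability $M^{-c-2}/2$. ∎

Let $\mathcal G$ be the event that this property holds for every $j$ and every $j$-cheap window. It does not depend on the layout, and
$$\Pr(\mathcal G^c)\le KS\,M^{-c-2}.\tag{11}$$

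A *crossing* of $[p_-,p_+]$ is a sequence of steps $t+1,\dots,t'-1$ that all start with $p\in(p_-,p_+)$, where $p_t\le p_-$ and $p_{t'}\ge p_+$. A crossing of an interval contains crossings of any family of nonoverlapping subintervals, in left-to-right order. To find them, take the first passage of each right endpoint and the last earlier visit at or below the corresponding left endpoint.

**Lemma 5.** *Suppose that $\mathcal G$ holds, and that $G\le g_j$ in the interior of an interval of length $l\ge4a_1$. Then any crossing of this interval meets at least $l/a_j$ windows, and more than half of the windows it meets are $j$-expensive.*

*Proof.* Suppose that the crossing meets $k$ windows, of which $k'$ are $j$-cheap. We bound the increase of each coordinate $y_i$ during it.

For $1\le i\le j$, put $\phi_i=y_i/a_i$. A step changes $\phi_i$ by $\eta_t(G/a_i-\partial_yV)$, where $0\le G/a_i\le1/\Gamma\le\kappa/2$. This change is at most $1/8$ in absolute value. By (9), it is negative whenever $\phi_i$ is within $1/8$ below a multiple of $1/2$. Thus $\lceil2\phi_i\rceil$ never increases, and $y_i$ gains at most $a_i/2$.

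Next, $\lceil2\phi_j\rceil$ strictly decreases in each $j$-cheap window contained in the crossing. Suppose instead that it stays equal to some integer $r$. By Lemma 4 and (10), the window contains a block on which $(-1)^rz_j\ge a_j$. By (9), $\phi_j$ decreases by at least $D\kappa/2=1/2$ during that block, which is a contradiction. There are at least $k'-2$ such windows, so $y_j$ gains at most $(3-k')a_j/2$.

Each of $y_0$ and the $y_i$ with $i>j$ gains at most $2g_j$ per unit of stepsize, because $a_i\le g_j$ for $i>j$. Their total gain is at most $2(K+1)J(D+1)g_jk\le a_jk/4$.

Altogether, $p$ gains at most $\frac{a_j}4(k-2k')+2a_1$. On the other hand, any single step changes $p$ by at most $(K+1)g_1+\sum_ia_i/16\le a_1$, so the crossing gains at least $l-a_1$. Therefore
$$k-2k'\ge\frac{4(l-3a_1)}{a_j}\ge\frac l{a_j}.$$
Both claims follow. ∎

### B.3 Proof of Theorem 3

The claimed bound is linear in the cost. By conditioning on the schedule and taking a union bound over its runs, it suffices to treat one deterministic run.

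**The random layout.** Let $w_1=M^c/(18K)$. For $2\le j\le K$, independently choose $r_j$ uniformly from $\{2q(j-2)+1,\dots,2q(j-1)\}$, and put $w_j=2^{-r_j}w_1$. Each ratio $w_j/w_{j+1}$ is an integer. By (8), $w_K\ge M^{c-o(1)}\ge M^{1+\alpha}$.

Let $R_K$ be a $K$-segment of weight $w_K$. For $j<K$, let $R_j$ consist of $w_j/w_{j+1}$ repetitions of
$$\big(\text{a }j\text{-segment of weight }w_{j+1},\ \text{followed by a copy of }R_{j+1}\big).$$
We use the layout $R_1$. Its total weight is $Kw_1$, so the instance belongs to $\mathcal F(T)$ by Lemma 3. Inside every copy of $R_j$ we have $G\le g_j$.

**The tree of the schedule.** Call an interval of windows *$j$-heavy* if more than half of its windows are $j$-expensive. Let $\mathcal E_j$ be the family of maximal intervals in the union of all $j$-heavy intervals. Every $(j+1)$-expensive window is $j$-expensive. So each member of $\mathcal E_{j+1}$ lies in a member of $\mathcal E_j$. These families depend only on the schedule.

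A minimal cover by heavy intervals covers each window at most twice. There are at most $Ka_j^2S$ windows that are $j$-expensive. Writing $|E|$ for the number of windows in $E$, we get
$$\sum_{E\in\mathcal E_j}|E|\le4Ka_j^2S.\tag{12}$$

For $E\in\mathcal E_K$, define its *capacity* as $X_K(E)=\Gamma|E|/g_K^2$. For $E\in\mathcal E_j$ with $j<K$, define
$$X_j(E)=\sum_{E'\in\mathcal E_{j+1},\,E'\subseteq E}\Big(w_{j+1}\mathbf 1\{w_{j+1}\le X_{j+1}(E')\}+\frac{2\Gamma|E'|}{g_j^2}\Big).\tag{13}$$
The capacity $X_j$ depends only on the schedule and on $w_{j+1},\dots,w_K$.

**Lemma 6.** *On $\mathcal G$, the windows met by a crossing of a copy of $R_j$ lie in some $E\in\mathcal E_j$ with $w_j\le X_j(E)$.*

*Proof.* By Lemma 5, these windows form a $j$-heavy interval, so they lie in some $E\in\mathcal E_j$. For $j=K$, the same lemma gives $|E|\ge w_Kg_K^2/\Gamma$, as required.

Let $j<K$, and use downward induction. The crossing contains, in order, crossings of the $w_j/w_{j+1}$ copies of $R_{j+1}$ and of the $j$-segments between them. Each crossing of a copy lies in some $E'\in\mathcal E_{j+1}$ with $w_{j+1}\le X_{j+1}(E')$. This $E'$ meets $E$ and is therefore contained in $E$.

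Suppose that a given $E'$ contains $r\ge1$ of these crossings. Being an interval, it also contains the crossings of $r-1$ separating $j$-segments. By Lemma 5, each of those meets at least $w_{j+1}g_j^2/\Gamma\ge4$ windows. Successive crossings share at most one window. Hence
$$rw_{j+1}\le w_{j+1}+2\Gamma|E'|/g_j^2.$$
Summing over $E'$ gives $w_j\le X_j(E)$. ∎

**Averaging over the widths.** The weight $w_{j+1}$ is independent of $X_{j+1}$, and it is uniform on $2q$ terms of a geometric progression with ratio $2$. For any $X\ge0$, the terms that are at most $X$ sum to at most $2X$. Therefore
$$\mathbb E\big[w_{j+1}\mathbf 1\{w_{j+1}\le X_{j+1}(E')\}\big]\le\frac{\mathbb EX_{j+1}(E')}q.$$

Let $Y_j=\mathbb E\sum_{E\in\mathcal E_j}X_j(E)$. Using (12), (13) and $a_{j+1}^2/g_j^2=q^{j-K}$, we obtain
$$Y_K\le4K\Gamma^3S,\qquad Y_j\le\frac{Y_{j+1}}q+8K\Gamma S\,q^{j-K}.$$
It follows that
$$Y_1\le(4K\Gamma^3+8K^2\Gamma)\,S\,q^{1-K}=\tilde O(Sq^{-K}).$$

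A successful run reaches $p>P$ and hence crosses $R_1$. By Lemma 6, Markov's inequality and (11),
$$\Pr(\text{success})\le\frac{Y_1}{w_1}+KS\,M^{-c-2}=\tilde O\Big(\frac{S}{M^cq^K}\Big).$$
Finally, $S/M^c=\tilde O(T'/T)$, and $q^K=\Lambda^{\sqrt\alpha+o(1)}$ by (8). ∎

### B.4 Proof of Proposition 1

Use the layout consisting of a $K$-segment followed by a $1$-segment, each of weight $w_1$. The instance belongs to $\mathcal F(T)$ by Lemma 3. We may assume $S\le M^{c+1}$, since otherwise the bound already holds. By (11), a schedule with success probability at least $1/2$ has a successful outcome in $\mathcal G$.

By Lemma 5, the crossing of the first segment meets a $K$-expensive window other than its last one. That window has $\sum n_s=\tilde\Omega(M)$ and $\sum\tau_s=\tilde O(1)$. So one of its epochs has $n_s/\tau_s=\tilde\Omega(M)$. By monotonicity, every later window, except possibly the final padded one, has $\sum n_s=\tilde\Omega(M)$.

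The crossing of the second segment meets at least $w_1g_1^2/\Gamma=M^{c+\alpha-1-o(1)}$ of these later windows. Hence $S\ge M^{c+\alpha-o(1)}$, and the cost is at least $TM^{\alpha-o(1)}$. ∎
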